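# Invariant template matching at the noise limit: a case for space-filling search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study template matching when image and template are encoded by first-order filters with time constant $\tau$. The image differs from the template by a distortion with $d$ unknown parameters in a known box, and by a disturbance bounded by $\Delta$. The template signal is bounded and is Hölder continuous in the parameters, uniformly in time. For one linear and one nonlinear parameter, Tyukin, Tyukina and van Leeuwen obtained a bound on the asymptotic mismatch that exceeds $2\tau\Delta$. We show that if $\Delta$ is known, then for every $d$ a single adaptive variable makes all estimates converge and reduces this bound to $\tau\Delta$. Convergent estimates cannot guarantee less. If instead the Hölder exponent and constant are known and the filters start close together, three variables achieve $(1+\eta)\tau\Delta$ for any chosen $\eta>0$ without knowledge of $\Delta$. No causal mechanism with convergent estimates does this with $\eta=0$. When all constants are known, we also give a globally Lipschitz realization and, under an excitation condition, a search time logarithmic in the accuracy. The search follows a space-filling curve. We prove that for $d\ge2$ a causal search with convergent estimates that attains $\tau\Delta$ must, in the worst case, follow a path of comparable roughness.

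## 1 Notational preliminaries

We write $\Theta=[0,1]^d$ and use the maximum norm $\|\cdot\|$ on $\mathbb R^d$. For real $x$ and $\varepsilon\ge0$, put $x_+=\max\{x,0\}$ and $\|x\|_\varepsilon=(|x|-\varepsilon)_+$. The convex hull of a set $A$ is $\operatorname{conv}A$.

For $\alpha\in(0,1]$ and $L>0$, let $\mathcal F(\alpha,L)$ be the class of bounded functions $F:\mathbb R_{\ge0}\times\Theta\to\mathbb R$ that are measurable in $t$ and satisfy
$$|F(t,\vartheta)-F(t,\vartheta')|\le L\|\vartheta-\vartheta'\|^\alpha\qquad\text{for all }t,\vartheta,\vartheta'.$$

A path $x(\cdot)$ has finite *$q$-variation* if the sums $\sum_j\|x(t_{j+1})-x(t_j)\|^q$ are bounded over all finite increasing sequences $t_j$. For $q=1$ this means finite length. Solutions of differential equations are understood in the sense of Carathéodory. Where they are not unique, our convergence statements hold for all of them.

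## 2 Introduction

A template can be recognized in a distorted image by applying a trial distortion to the template and adjusting it until the two agree. When both are encoded as functions of time, this is a problem of adaptation with nonlinear, nonconvex parametrization.

Tyukin, Tyukina and van Leeuwen [1] approached it by a search that is driven by the mismatch and stops on a weakly attracting set. Their Theorem 1 concerns signals $k\theta_1f(t,\theta_2)$, where $f$ is Lipschitz in $\theta_2$ and $0<D_3\le f\le D_4$. It uses three adaptive variables, two time scales, and gains tuned to the constants of the problem. The estimate of $\theta_2$ converges, and the asymptotic mismatch is bounded by a number that can be brought arbitrarily close to
$$\tau\Delta\,(1+D_4/D_3)\ \ge\ 2\tau\Delta .$$
Here $\tau$ is the time constant of the encoding filter and $\Delta$ is a known bound on the disturbance.

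Later work went in two directions. For a single scalar parameter, with Lipschitz dependence and a small gain, the convergence prototype in [2] reaches $\tau\Delta$. For several nonlinear parameters, the observers of [3, 4] search along a smooth dense curve, with two variables per nonlinear parameter. They cover more general plants than we do. They also assume persistent excitation and need a dead zone strictly wider than a function of a known $\Delta$, even when $\Delta=0$. Banks of observers [7] are an alternative, but their size grows with the accuracy required.

We remove this margin for any number of parameters, without positivity or excitation. We then remove the need to know $\Delta$, at the price of a factor $1+\eta$. Lower bounds show that $\tau\Delta$ is optimal for convergent estimates and that $\eta$ cannot be zero. They also show that with two or more nonlinear parameters no search of finite length can guarantee $\tau\Delta$.

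The idea is to search along a curve that passes through the true parameter exactly. Suppose that this parameter lies a distance $u$ ahead, measured in the argument of a Peano curve. Then the mismatch in excess of the noise is, up to filtering, of order at most $u^{\alpha/d}$. If the speed of the search is a small multiple of that excess raised to the power $d/\alpha$, the speed is of order at most $u$, and the search never overshoots.

Several ingredients are borrowed. Error-driven dense search goes back to Mårtensson [8]. Our trapping lemma is a forward-invariance argument of the kind developed in [5, 6]. Space-filling curves are a classical tool of global optimization [9, 10], and the integral used in the proof of Theorem 2 also governs the complexity of certified Lipschitz optimization [11]. Multiplicative margins are familiar from hysteresis switching [12]. The coordinates in Theorem 4 follow Assouad's method [13]; see [14] for related embeddings.

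Section 3 states the problem, Section 4 presents the results, and Section 5 discusses an extension and the limitations. The searching curve is described in Appendix 1, and the proofs are in Appendix 2.

## 3 Preliminaries and problem formulation

The temporal codes $\phi_0$ of the image and $\phi_1$ of the template obey
$$\dot\phi_0=-\frac{\phi_0}{\tau}+F(t,\theta)+\nu(t),\qquad \dot\phi_1=-\frac{\phi_1}{\tau}+F(t,\hat\theta(t)).\tag{1}$$
The template $F$ belongs to some $\mathcal F(\alpha,L)$. The parameter $\theta\in\Theta$ is unknown, and the disturbance $\nu$ is measurable with $|\nu(t)|\le\Delta$. The mismatch is $e=\phi_0-\phi_1$. The constants $\tau>0$ and $d$ are always known.

Any box of parameters can be rescaled to $\Theta$. The setting of [1, Theorem 1] is thus the case $d=2$, $\alpha=1$, $F=k\theta_1f(t,\theta_2)$.

**Problem 1 (Invariance with convergent estimates).** *Find a dynamical system with input $e$ and output $\hat\theta\in\Theta$ such that, for all admissible $F,\theta,\nu$,*

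1) *solutions of the combined system are bounded;*

2) *$\hat\theta(t)$ converges to some $\theta'\in\Theta$;*

3) *$\limsup_{t\to\infty}|e(t)|\le\varepsilon$.*

We call $\varepsilon$ the *tolerance*. Requirement 2) is stronger than the corresponding one in [1]. It ensures that one fixed distortion of the template, $F(\cdot,\theta')$, reproduces the image code asymptotically within $\varepsilon$. Without it, a template with a perpetually modulated gain could follow unrelated images. Because of symmetries and noise, $\theta'$ need not equal $\theta$.

Throughout, $P:\mathbb R\to\Theta$ is the closed Peano curve of Appendix 1. It has period 1, maps every interval of length 1 onto $\Theta$ preserving Lebesgue measure, and satisfies
$$\|P(h)-P(h')\|\le8|h-h'|^{1/d}.\tag{2}$$

## 4 Main results

### 4.1 Invariant template matching by space-filling search

Let a window $[a,b]$ slide along the argument of $P$:
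$$\tau\dot b=g,\qquad \tau\dot a=b-a,\qquad a(0)<b(0).\tag{3}$$
The drive $g\ge0$ is specified in each theorem. The estimate is given by either of the read-outs
$$\hat\theta=P(b)\qquad\text{or}\qquad\hat\theta=\frac1{b-a}\int_a^bP(h)\,dh .\tag{4}$$
With the first, $a$ need not be implemented, so there is one adaptive variable. The second uses two variables and is continuously differentiable on the invariant half-plane $a<b$.

**Theorem 1.** *Let $\Delta\ge0$ be known. Consider (1), (3), (4) with*
$$g=\exp\Big(-b-\frac1{\|e\|_{\tau\Delta}}\Big),\tag{5}$$
*where $g=0$ if $|e|\le\tau\Delta$. For every $\alpha\in(0,1]$, $L>0$ and $F\in\mathcal F(\alpha,L)$, and for all initial conditions, Problem 1 is solved with tolerance $\tau\Delta$. Moreover, $\hat\theta$ has finite $d$-variation.*

Law (5) involves neither $\alpha$ nor $L$ and has no gain to tune. The template signal may vanish or change sign, and linear parameters need no separate time scale. If $\Delta=0$, then $e(t)\to0$.

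When $\alpha$ and $L$ are known, the transient can be bounded. Put
$$p=d/\alpha,\qquad 0<\gamma\le\frac1{64\tau L},\tag{6}$$
and start from
$$a(0)=0,\qquad b(0)=\tfrac18,\qquad \gamma|e(0)|\le\tfrac18 .\tag{7}$$
The last condition can always be met by setting $\phi_1(0)=\phi_0(0)$.

We say that $F$ is *exciting at $\theta$* if there are a finite set $E\subset\Theta$ and constants $T,\mu>0$ with the following property. For all $t\ge0$ and $\vartheta\in\Theta$, every solution of $\dot\zeta=-\zeta/\tau+F(\cdot,\theta)-F(\cdot,\vartheta)$ satisfies
$$\frac1T\int_t^{t+T}|\zeta(s)|\,ds\ \ge\ \mu\operatorname{dist}(\vartheta,E)^\alpha .\tag{8}$$
The set $E$ allows for finitely many equivalent parameter values, such as those produced by rotational symmetry.

**Theorem 2.** *Let $F\in\mathcal F(\alpha,L)$. Consider (1), (3), (4), (6), (7) with $g=(\gamma\|e\|_{\tau\Delta})^p$. Then:*

1) *Problem 1 is solved with tolerance $\tau\Delta$, and $\int_0^\infty\|e\|_{\tau\Delta}^p\,dt\le2\tau\gamma^{-p}$.*

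2) *With the second read-out, $d\hat\theta/dt$ is bounded.*

3) *Suppose that $F$ is exciting at $\theta$. For every $\delta\in(0,1)$ with $\mu\delta^\alpha\ge4\tau\Delta$, the total time during which $\operatorname{dist}(\hat\theta(t),E)\ge\delta$ is at most $C(1+\ln(1/\delta))$. The constant $C$ does not depend on $\delta$, $\Delta$ or $\nu$.*

### 4.2 Disturbances of unknown size

If $\Delta$ is unknown, we make the dead zone a third variable. It shrinks during the first laps of the search and widens in proportion to the distance travelled:
$$g=\min\Big\{(\gamma\|e\|_\varepsilon)^p,\ \tfrac18\Big\},\qquad \tau\dot\varepsilon=\varepsilon\,\big(\kappa g-(3-b)_+\big),\qquad\varepsilon(0)>0 .\tag{9}$$

**Theorem 3.** *Let $F\in\mathcal F(\alpha,L)$, $\eta>0$ and $\kappa=\frac12\ln(1+\eta)$. Consider (1), (3), (4), (6), (7), (9). For every $\Delta\ge0$, solutions are bounded, $\hat\theta(t)$ converges, and*
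$$\limsup_{t\to\infty}|e(t)|\ \le\ \lim_{t\to\infty}\varepsilon(t)\ \le\ (1+\eta)\,\tau\Delta .$$

With the second read-out, this mechanism is autonomous and locally Lipschitz on $\{a<b\}$, and it has as many variables as the one in [1]. For $\eta\le1$ its tolerance is at most $2\tau\Delta$, although it does not know $\Delta$. In particular it is exact when the disturbance happens to be absent.

### 4.3 Realization by a globally Lipschitz system

The derivative of the second read-out may grow without bound as the window closes. This singularity can be removed by using more variables.

**Theorem 4.** *Let $\alpha$, $L$ and $\Delta$ be known. There are an integer $N\le C_0d/\alpha$, where $C_0$ is an absolute constant, globally Lipschitz maps $G:\mathbb R^N\times\mathbb R\to\mathbb R^N$ and $Q:\mathbb R^N\to\Theta$, and a point $x_0$, such that*
$$\dot x=G(x,\|e\|_{\tau\Delta}),\qquad x(0)=x_0,\qquad\hat\theta=Q(x)$$
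*solves Problem 1 with tolerance $\tau\Delta$ for all $F\in\mathcal F(\alpha,L)$ and all $e(0)$. The state $x(t)$ converges.*

### 4.4 Limits of adaptation

By a *mechanism* we now mean any rule that assigns a continuous estimate $\hat\theta:\mathbb R_{\ge0}\to\Theta$ to a template $F$ and a code $\phi_0$. Its memory is not restricted.

A mechanism is *causal* if $\hat\theta$ on $[0,t]$ is determined by $\phi_0$ on $[0,t]$ and $F$ on $[0,t)\times\Theta$. It is *blind* if $\hat\theta$ is unchanged when $F$ is replaced by a template with the same values at the points $(t,\hat\theta(t))$. A differential equation driven by $\phi_0$ and $\phi_1$ has both properties whenever the closed-loop solutions are unique.

**Theorem 5.** *Fix $\alpha\in(0,1]$ and $L>0$.*

1) *For every $F\in\mathcal F(\alpha,L)$, $\theta\in\Theta$ and $\Delta\ge0$ there is a disturbance $|\nu|\le\Delta$ for which every convergent estimate gives $\limsup|e|\ge\tau\Delta$.*

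2) *Let $d\ge2$ and $\Delta\ge0$. Suppose that a causal mechanism gives convergent estimates and tolerance $\tau\Delta$ for all $F\in\mathcal F(\alpha,L)$, all $\theta$ and all $|\nu|\le\Delta$. Then on one of these instances $\hat\theta$ has infinite $q$-variation for every $q\in[1,d)$.*

3) *Let $\Delta_0>0$. No causal mechanism gives convergent estimates and $\limsup|e|\le\tau\sup|\nu|$ for all $F\in\mathcal F(\alpha,L)$, all $\theta$ and all $|\nu|\le\Delta_0$.*

4) *Let $d\ge2$. No blind mechanism whose estimates are locally Lipschitz in $t$ has both of the following properties on the class $\bigcup_{L'>0}\mathcal F(1,L')$: the estimates converge for all $\theta$ and all bounded $\nu$, and $e\to0$ whenever $\nu=0$.*

Statements 1) and 2) show that both the tolerance and the variation exponent in Theorem 1 are optimal. The searches in [1–4] stop after a finite distance along a smooth curve. By statement 2), no tuning of such a search attains $\tau\Delta$ on the whole class when two or more parameters are nonlinear.

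Statement 3) shows that Theorem 3 cannot be extended to $\eta=0$. Theorem 1 needs only $\Delta$, and Theorem 3 needs only $\alpha$ and $L$. For the mechanisms covered by statement 4), one cannot dispense with both.

Table 1 collects the guarantees.

| Result | Parameters | Adaptive variables | Constants needed | Tolerance |
|---|---|---|---|---|
| [1, Theorem 1] | one linear, one nonlinear | 3 | $\Delta$, Lipschitz constants, $D_3$, $D_4$ | $>\tau\Delta(1+D_4/D_3)$ |
| Theorem 1 | any $d$ | 1 or 2 | $\Delta$ | $\tau\Delta$ |
| Theorem 3, started from (7) | any $d$ | 2 or 3 | $\alpha$, $L$ | $(1+\eta)\tau\Delta$ |
| Theorem 4 | any $d$ | $O(d/\alpha)$ | $\Delta$, $\alpha$, $L$ | $\tau\Delta$ |

*Table 1. Comparison of the adaptation mechanisms.*

## 5 Discussion

### 5.1 Extension to infinitely many parameters

The one-variable search does not require a finite-dimensional parameter set. Let $\Theta$ be any compact, connected, locally connected metric space, for example a compact convex set of image deformations. By the Hahn–Mazurkiewicz theorem [15], there is a continuous 1-periodic map $P$ onto $\Theta$.

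Suppose that $F$ is bounded and measurable in $t$, and that the functions $F(t,\cdot)$ share a known modulus of continuity. Then there is a concave homeomorphism $\omega$ of $\mathbb R_{\ge0}$ such that
$$|F(t,P(h))-F(t,P(h'))|\le\omega(|h-h'|).$$
Put $\Psi(x)=\omega^{-1}(x/\tau)/8$. The law $\tau\dot b=\Psi(\|e\|_{\tau\Delta})$, $\hat\theta=P(b)$, solves Problem 1 with tolerance $\tau\Delta$.

Indeed, take $y=\Psi(|z|)$ in Lemma 1 of Appendix 2. Since $\tau\,d|z|/dt\le-|z|+\tau\omega(u)$ and $\Psi$ is convex, we get $\tau\dot y\le\Psi(\tau\omega(u))-y=u/8-y$. This is inequality (13), which is all that the lemma needs from the template. Hence $b$ is bounded, and Barbalat's lemma gives $\|e\|_{\tau\Delta}\to0$.

### 5.2 Search times

The $\delta$-neighborhood of a path of length $\ell$ in $\mathbb R^d$ has volume $O(\delta^d+\ell\delta^{d-1})$. For $d\ge2$, a search at bounded speed along a path fixed in advance therefore needs time at least of order $\delta^{1-d}$ to come within $\delta$ of the worst-case parameter. This applies to the dense curves of [3, 4], with $d$ the number of nonlinear parameters.

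Under excitation, Theorem 2 replaces this power by $\ln(1/\delta)$, down to the accuracy set by the noise. The speed remains bounded because the window smooths the curve at a scale set by the recent mismatch.

### 5.3 Detection and limitations

The synchronization theorem of [1] requires bounded codes and a bound on $\limsup|e|$. Its detection layer can therefore be attached to any of the mechanisms above.

Our constant $C$ in Theorem 2 grows exponentially with $d$, and we give no bound on the recognition time without excitation. We do not study errors in implementing the adaptation laws. Statements 2)–4) of Theorem 5 concern the full template classes named there, and not the product form used in [1].

## 6 Conclusion

For bounded templates that are uniformly Hölder in finitely many parameters, the best tolerance compatible with convergent estimates is $\tau\Delta$. One searching variable attains it when $\Delta$ is known. When the Hölder exponent and constant are known instead, every fixed factor above 1 is attainable, but the factor 1 is not attainable causally. For $d\ge2$, attaining $\tau\Delta$ forces on a causal search the variation exponent of a space-filling curve.

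## Appendix 1. The searching curve

Let $H:[0,1]\to\Theta$ be the $d$-dimensional Hilbert curve [9, 15], with $H$ the identity if $d=1$. It is continuous. For each $n$, it maps the $2^{nd}$ intervals $[j2^{-nd},(j+1)2^{-nd}]$ onto the $2^{nd}$ closed dyadic cubes of side $2^{-n}$, one interval to each cube.

If $2^{-(n+1)d}<|h-h'|\le2^{-nd}$, then $h$ and $h'$ lie in equal or adjacent intervals of level $n$, whose cubes intersect. Hence
$$\|H(h)-H(h')\|\le2\cdot2^{-n}\le4|h-h'|^{1/d}.$$

The image of Lebesgue measure under $H$ gives each union of dyadic cubes of one level at least its volume. By approximation from outside, the same holds for closed sets. Both measures have mass 1, so they coincide.

The curve $P(h)=H(2\operatorname{dist}(h,\mathbb Z))$ has all the properties listed in Section 3.

## Appendix 2. Proofs of the theorems

Write $e=z+\chi$, where
$$\dot z=-\frac z\tau+F(t,\theta)-F(t,\hat\theta),\quad z(0)=e(0),\qquad \dot\chi=-\frac\chi\tau+\nu,\quad\chi(0)=0 .$$
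Then
$$|\chi|\le\tau\Delta,\qquad |z|\le\max\{|e(0)|,\tau L\},\qquad \|e\|_\varepsilon\le|z|\ \text{ if }\varepsilon\ge\tau\Delta .\tag{10}$$
For any estimate, $\phi_0$, $\phi_1$ and $e$ are bounded and Lipschitz in $t$. We shall often use Barbalat's lemma: a uniformly continuous integrable function on $\mathbb R_{\ge0}$ tends to zero.

**Lemma 1.** *Let $F\in\mathcal F(\alpha,L)$, let (6) hold, and put $y=(\gamma|z|)^p$. On a time interval with left endpoint $t_0$, let $a\le b$ be locally absolutely continuous, and put $r=b-a$. Suppose that $\hat\theta\in\operatorname{conv}P([a,b])$ and that, almost everywhere,*
$$0\le\tau\dot a\le r,\qquad\tau\dot b\le\tfrac12\tau\dot a+\big(y-\tfrac12r\big)_+ .\tag{11}$$
*Then, on this interval,*
$$b(t)\le a(t_0)+1+\max\{2r(t_0),4y(t_0)\}.\tag{12}$$

*Proof.* Let $m=a(t_0)+\max\{2r(t_0),4y(t_0)\}$, and choose $h^*\in(m,m+1]$ with $P(h^*)=\theta$. Put
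$$u=h^*-a,\qquad v_1=u-4y,\qquad v_2=u-2r .$$
Both $v_1$ and $v_2$ are positive at $t_0$. As long as they remain so, $b<h^*$. By (2) and convexity of balls, $\|\hat\theta-\theta\|\le8u^{1/d}$. Hence $|F(t,\theta)-F(t,\hat\theta)|\le8Lu^{1/p}$, and (6) gives
$$\tau\frac d{dt}(\gamma|z|)\le-\gamma|z|+\tfrac18u^{1/p}\le-\gamma|z|+(u/8)^{1/p}.$$
For $x,x'\ge0$ we have $px^{p-1}(x'-x)\le(x')^p-x^p$. Therefore
$$\tau\dot y\le-y+u/8 .\tag{13}$$
Using (11), (13), $r<u/2$ and $y<u/4$, we obtain
$$\tau\dot v_1\ge-r+4y-u/2\ge-v_1,$$
$$\tau\dot v_2=\tau\dot a-2\tau\dot b\ge-(2y-r)_+\ge-v_2/2 .$$
Neither function can reach zero in finite time. Thus $b<h^*\le m+1$ throughout. ∎

For system (3), $\tau\dot r=-r+g$. So $r>0$, and $a$ and $b$ are nondecreasing. Both read-outs lie in $\operatorname{conv}P([a,b])$, and **(11) holds whenever $g\le y$**.

If $b$ is bounded, then $g$ is integrable, $a$ and $b$ tend to a common limit $b_\infty$, and $\hat\theta\to P(b_\infty)$. In Theorems 1–3 the drive is bounded, so solutions exist for all $t\ge0$.

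### Proof of Theorem 1

Put $w=\|e\|_{\tau\Delta}$. Take $p$ and $\gamma$ from (6); they serve only in the analysis.

*1. Boundedness.* There is a constant $C$ such that $\exp(-1/x)\le Cx^p$ for all $x>0$. If $b\to\infty$, then $C\exp(-b)\le\gamma^p$ from some time $t_0$ on. By (10), $g\le y$ for $t\ge t_0$, and Lemma 1 bounds $b$. This contradiction shows that $b$ is bounded, so $\hat\theta$ converges.

*2. Tolerance.* The function $\exp(-1/w)\le g\exp(b_\infty)$ is integrable and uniformly continuous. Hence $w\to0$.

*3. Variation.* For each $\xi\in[0,1]$, the function $h_\xi=(1-\xi)a+\xi b$ is nondecreasing. The two read-outs are $P(h_1)$ and $\int_0^1P(h_\xi)\,d\xi$. By (2) and Jensen's inequality,
$$\sum_j\|\hat\theta(t_{j+1})-\hat\theta(t_j)\|^d\le8^d\,(b_\infty-a(0)).\qquad∎$$

### Proof of Theorem 2

Again put $w=\|e\|_{\tau\Delta}$.

*1. Convergence.* By (6), (7) and (10), $g\le y\le1/8$. Lemma 1 gives $b\le3/2$, so $\int_0^\infty g\,dt\le2\tau$. Barbalat's lemma completes statement 1).

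*2. Speed.* Differentiating the second read-out and using (2), we find
$$\Big\|\frac{d\hat\theta}{dt}\Big\|=\frac{\|\dot b\,(P(b)-\hat\theta)-\dot a\,(P(a)-\hat\theta)\|}{r}\le\frac8\tau\,r^{1/d-1}(g+r).$$
On $[0,1]$, $r$ is separated from zero. Let $\Lambda$ bound both $w$ and its Lipschitz constant. For $t\ge1$ we have $w\ge w(t)/2$ on $[t-w(t)/(2\Lambda),\,t]$. The equation $\tau\dot r=-r+(\gamma w)^p$ then gives $r(t)\ge c\,w(t)^{p+1}$ for some $c>0$. Hence $r^{1/d-1}g=O(w^{(p+1)/d-1})$. This is bounded because $p\ge d$.

*3. Progress on one time interval.* Put
$$I_j=[jT,(j+1)T],\qquad J_j=[a(jT),\,b((j+1)T)],$$
and let $\ell_j$ be the length of $J_j$. The set $Y_j=\operatorname{conv}P(J_j)$ contains $\hat\theta(I_j)$ and has diameter at most $8\ell_j^{1/d}$. Let $\vartheta\in Y_j$ maximize the distance to $E$, and denote this distance by $R_j$.

Apply (8) to this $\vartheta$, with $\zeta(jT)=z(jT)$. On $I_j$,
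$$|\zeta-z|\le8\tau L\,\ell_j^{1/p},\qquad|z|\le w+2\tau\Delta .$$
Also $\int_{I_j}(\gamma w)^p\,dt\le\tau\ell_j$. Hölder's inequality now yields
$$\mu R_j^\alpha\le2\tau\Delta+B\ell_j^{1/p},\qquad B=8\tau L+\gamma^{-1}(\tau/T)^{1/p}.$$
If $R_j\ge\delta$, then $2\tau\Delta\le\mu R_j^\alpha/2$, and so
$$\ell_j\ge\big(\mu/(2B)\big)^pR_j^d .\tag{14}$$

*4. Counting the intervals.* Let $c_1=1-\exp(-T/\tau)$. Since $\tau\dot r\ge-r$, the increment of $a$ on $I_j$ is at least $c_1r(jT)$. The increment of $b$ is $\ell_j-r(jT)$. So the midpoint $h=(a+b)/2$ advances by at least $c_1\ell_j/2$.

The intervals $h(I_j)\subset J_j$ lie in $[0,2]$ and have disjoint interiors. Put $f(\vartheta)=\max\{\delta,\operatorname{dist}(\vartheta,E)\}^{-d}$. If $R_j\ge\delta$, then (14) gives
$$\int_{h(I_j)}f(P(x))\,dx\ \ge\ \frac{c_1\ell_j}{2R_j^d}\ \ge\ \frac{c_1}2\Big(\frac\mu{2B}\Big)^p .$$
On the other hand, $P$ preserves measure, so
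$$\int_0^2f(P(x))\,dx=2\int_\Theta f\,d\vartheta\le2^{d+1}|E|\,\big(1+d\ln(1/\delta)\big).$$
The number of indices with $R_j\ge\delta$ is therefore at most
$$2^{d+2}c_1^{-1}|E|\,(2B/\mu)^p\,\big(1+d\ln(1/\delta)\big).$$
On every other $I_j$ we have $\operatorname{dist}(\hat\theta,E)<\delta$. ∎

### Proof of Theorem 3

*1. Travel while the dead zone is wide enough.* By (6), (7), (9) and (10), $y\le1/8$ and $r\le1/8$ at all times. If $\varepsilon\ge\tau\Delta$ on $[t_0,t]$, then $g\le y$ there. Lemma 1 then gives
$$b(t)\le a(t_0)+\tfrac32\le b(t_0)+\tfrac32 .\tag{15}$$
Integrating (9), we obtain for all $t\ge t_0$
$$\varepsilon(t)=\varepsilon(t_0)\exp\Big(\kappa\big(b(t)-b(t_0)\big)-\frac1\tau\int_{t_0}^t(3-b)_+\,ds\Big).\tag{16}$$

*2. Convergence.* If $b\to\infty$, the integrand in (16) eventually vanishes, so $\varepsilon\to\infty$. Then (15) applies from some time on, which is a contradiction.

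Hence $b\to b_\infty<\infty$, the estimate converges, and by (16) $\varepsilon$ has a finite limit $\varepsilon_\infty\ge0$. Both $e$ and $\varepsilon$ are bounded and Lipschitz, so the integrable function $g$ tends to zero. Thus $\limsup|e|\le\varepsilon_\infty$.

*3. Size of the limit.* If $b_\infty<3$, the integral in (16) diverges and $\varepsilon_\infty=0$.

Otherwise $b(t)>2$ for all large $t$. For such $t$, inequality (15) with $t_0=0$ fails. So $\varepsilon<\tau\Delta$ somewhere in $[0,t]$. If $\varepsilon(t)>\tau\Delta$, let $t_0<t$ be the last time before $t$ at which $\varepsilon=\tau\Delta$. By (15) and (16),
$$\varepsilon(t)\le\tau\Delta\exp(3\kappa/2)\le(1+\eta)\tau\Delta .$$
If $\varepsilon(t)\le\tau\Delta$, the same bound is immediate. Letting $t\to\infty$ finishes the proof. ∎

### Proof of Theorem 4

We build a three-dimensional search and then change coordinates. Since $\mathcal F(\alpha,L)\subset\mathcal F(\alpha/2,L)$, we may assume $p\ge2$ at the cost of doubling $p$.

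Fix a smooth $K\ge0$ with support in $(0,1/6)$ and integral 1. For a continuous 1-periodic function $W$ and a smooth kernel $\psi$ supported in $(0,1)$, write
$$W_\psi(a,s)=\int W(a+s^p\xi)\,\psi(\xi)\,d\xi .$$

*1. The search.* With $w=\min\{\gamma\|e\|_{\tau\Delta},1\}$, consider
$$\tau\dot a=s^p,\qquad\tau\dot s=\min\{s,\rho-2s\},\qquad\tau\dot\rho=(w-\rho)_+-\frac{s^p}{p\rho^{p-1}},\qquad\hat\theta=P_K(a,s),\tag{17}$$
starting from any fixed point of $M=\{(a,s,\rho):0<s\le\rho\le1\}$.

The set $M$ is forward invariant. Indeed, $\tau\dot s\ge-s$ on $M$. At $\rho=1$ we have $\dot\rho<0$. At $s=\rho$ we have $\tau\dot s=-s<-s/p\le\tau\dot\rho$.

Put $b=a+\rho^p$, so that $r=\rho^p$. Then $\hat\theta\in\operatorname{conv}P([a,b])$ and $0\le\tau\dot a\le r$. Moreover,
$$0\le\tau\dot b=p\rho^{p-1}(w-\rho)_+\le(w^p-\rho^p)_+\le(y-r)_+ .$$
Lemma 1 applies, so $a$, $b$ and $\rho$ converge. Since $s^p$ is integrable and $s$ is Lipschitz, $s\to0$.

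If $\rho$ had a positive limit, then eventually $\tau\dot s=s$. This is incompatible with $0<s\to0$, so $\rho\to0$. Integrating the third equation of (17) over $[t,t+1]$ now gives $\int_t^{t+1}w\to0$. As $w$ is Lipschitz, $w\to0$.

*2. Upper estimates.* For two points $(a,s,\rho)$ and $(a',s',\rho')$ with $s\ge s'$, put $\delta=\operatorname{dist}(a-a',\mathbb Z)$ and
$$\mathcal D=|s-s'|+|\rho-\rho'|+\min\{\delta^{1/p},\ \delta s^{1-p}\}.$$
Call a function on $\mathbb R\times(0,1]\times[0,1]$ *regular* if it is 1-periodic in $a$ and its Lipschitz constants in $a$, $s$, $\rho$ separately are at most $Cs^{1-p}$, $C$, $C$, for some $C$.

The values of a regular function at the two points differ by at most $3C\mathcal D$. To see this, raise $s$ to $\max\{s,\delta^{1/p}\}$, move $a$ by $\delta$, descend to $s'$, and then change $\rho$.

Let $W$ be 1-periodic and Hölder with exponent $1/p$. Differentiation of the kernel gives
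$$s^p\,\partial_aW_\psi=-W_{\psi'},\qquad s\,\partial_sW_\psi=-p\,W_{(\xi\psi)'} .$$
If $\int\psi=0$, then $W_\psi=O(s)$. It follows that every $W_\psi$ is regular. In particular the read-out $P_K$ is regular, because $p\ge d$.

Along (17),
$$\tau\frac d{dt}W_K=-W_{K'}-p\,W_{(\xi K)'}\min\{1,\rho/s-2\}.\tag{18}$$
The last factor is bounded by 2 in absolute value, and its derivatives in $s$ and $\rho$ are at most $3/s$ almost everywhere. It multiplies a regular function that is $O(s)$. So the right-hand side of (18) is regular.

Finally, the right-hand sides of the equations for $s$ and $\rho$ in (17) are Lipschitz in $(s,\rho,w)$ on the convex set $0<s\le\rho\le1$, $0\le w\le1$.

*3. Coordinates.* For an integer $m$ to be chosen and $j=0,\dots,m-1$, let
$$W^j(a)=\sum_{n\ge0,\ n\equiv j\ (\mathrm{mod}\ m)}2^{-n/p}\exp(2\pi i\,2^na).$$
Splitting the sum where $2^n|a-a'|$ passes 1 shows that $W^j$ is Hölder with exponent $1/p$. Define
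$$X(a,s,\rho)=\big(W^0_K(a,s),\dots,W^{m-1}_K(a,s),\,s,\,\rho\big)\in\mathbb C^m\times\mathbb R^2 .$$
We claim that $m=O(p)$ can be chosen so that
$$\max_j\big|W^j_K(a,s)-W^j_K(a',s)\big|\ \ge\ \tfrac14\min\{\delta^{1/p},\ \delta s^{1-p}\}.\tag{19}$$

Assume $\delta>0$. Put $\sigma=s^p$, $A=\int|K'|$ and $\hat K(\lambda)=\int\exp(2\pi i\lambda\xi)K(\xi)\,d\xi$. For $\lambda>0$ we have $|\hat K(\lambda)|\le\min\{1,A/(2\pi\lambda)\}$. For $0\le\lambda\le1$, the support of $K$ gives $|\hat K(\lambda)|\ge1/2$.

The $n$-th term of the difference in (19) has modulus
$$U_n=2^{1-n/p}\,|\hat K(2^n\sigma)|\,|\sin(\pi2^n\delta)| .$$
Choose $n\ge0$ with $\frac14<2^n\max\{\delta,\sigma/2\}\le\frac12$, and put $\Lambda=2^{n(1-1/p)}\delta$. Then:

- $U_n\ge2\Lambda$, because $\sin\pi x\ge2x$ on $[0,1/2]$.
- $U_{n-k}\le2\pi\Lambda\,2^{-k(1-1/p)}\le2\pi\Lambda\,2^{-k/p}$, because $p\ge2$.
- If $\delta\ge\sigma/2$, then $U_{n+k}\le2\cdot2^{-(n+k)/p}\le8\Lambda\,2^{-k/p}$.
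- If $\delta<\sigma/2$, then $U_{n+k}\le2^{-(n+k)/p}A\delta/\sigma\le2A\Lambda\,2^{-k/p}$.

Let $A'=\max\{8,2A\}$ and $m=\lceil p\log_2(1+2A')\rceil$. In the series that contains the term $n$, all other terms together contribute at most $2A'\Lambda/(2^{m/p}-1)\le\Lambda$. So the left-hand side of (19) is at least $\Lambda$. Since $2^n>1/(4\max\{\delta,\sigma\})$, this proves (19).

*4. Extension.* Each $W^j_K$ is Lipschitz in $s$, and $s,\rho$ are coordinates of $X$. So (19) implies
$$\|X(a,s,\rho)-X(a',s',\rho')\|\ge c\,\mathcal D$$
for some $c>0$. By step 2, the velocity of $X$ along (17) is a well-defined Lipschitz function of $(X,w)\in X(M)\times[0,1]$. Likewise, $\hat\theta$ is a Lipschitz function of $X$.

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [16]. Extend each coordinate in this way, truncate the read-out to $\Theta$, and substitute $w=\min\{\gamma\|e\|_{\tau\Delta},1\}$. This gives $G$ and $Q$, with $N=2m+2=O(d/\alpha)$.

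Let $x_0$ be the image of the starting point of (17). For a given input $w(\cdot)$, the extended equation has a unique solution, which must be $X(a,s,\rho)$. By step 1 it converges, and the tolerance is $\tau\Delta$. ∎

### Proof of Theorem 5

*1. The tolerance.* Let $\zeta_\vartheta$ solve $\dot\zeta=-\zeta/\tau+F(t,\theta)-F(t,\vartheta)$ with $\zeta(0)=0$. Then $|\zeta_\vartheta-\zeta_{\vartheta'}|\le\tau L\|\vartheta-\vartheta'\|^\alpha$.

Take a sequence $\vartheta_j$ dense in $\Theta$, and put $t_j=j^2$. On $[t_{j-1},t_j)$ let $\nu=\Delta$ if $\zeta_{\vartheta_j}(t_j)\ge0$, and $\nu=-\Delta$ otherwise. The lengths of these intervals tend to infinity, so
$$|\zeta_{\vartheta_j}(t_j)+\chi(t_j)|\ge\tau\Delta-o(1).$$
If $\hat\theta\to\theta'$, then $z-\zeta_{\theta'}\to0$. Passing to a subsequence with $\vartheta_j\to\theta'$ gives $\limsup|e|\ge\tau\Delta$.

*2. The variation.* Let $V(t)\subset\Theta$ be a decreasing, piecewise constant, right-continuous family of nonempty compact sets. Put
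$$F(t,\vartheta)=-L\operatorname{dist}(\vartheta,V(t))^\alpha,\qquad\nu\equiv\Delta,\qquad\phi_0\equiv\tau\Delta .$$
With any $\theta\in\bigcap_tV(t)$, this is an admissible instance.

Suppose that $V(t)=V$ for all large $t$. Then $\hat\theta\to\theta'$ implies $e\to\tau\Delta+\tau L\operatorname{dist}(\theta',V)^\alpha$, so $\theta'\in V$. We can therefore hold $V$ fixed until $\hat\theta$ is as close to it as we wish. By causality, changing $V$ at that instant does not alter the past. We always wait at least one time unit.

Round $j\ge1$ starts with $V$ a cube, of side $\ell$ say. Divide it into $n^d$ equal cubes, and shrink each by one half about its center. Let $V$ be the union of the resulting cubes, which are at least $\ell/(2n)$ apart. Wait until $\hat\theta$ is within $\ell/(8n)$ of one of them, record $\hat\theta$, and delete that cube. Repeat until one cube remains. That cube starts the next round.

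The $n^d-1$ recorded points are at least $\ell/(4n)$ apart. They contribute at least $(n^d-2)(\ell/(4n))^q$ to the $q$-variation sum. Choose $n$ so large that this is at least 1 for $q=d-1/j$, and hence for all smaller $q$. The infinite sequence of rounds defines one admissible instance on which the $q$-variation is infinite for every $q<d$.

*3. Unknown $\Delta$.* Let $c=\min\{L,\Delta_0\}$, and let $\vartheta_j$ alternate between two distinct vertices of $\Theta$. During stage $j=0,1,\dots$ use the template
$$F(t,\vartheta)=c(1-2^{-j})+c\,2^{-j-1}\|\vartheta-\vartheta_j\|^\alpha .$$
Its values lie in $[c(1-2^{-j}),\,c(1-2^{-j-1})]$. The code $\phi_0\equiv0$ is admissible for every $\theta$, with $\nu=-F(t,\theta)$.

If stage $j$ lasted forever, we could take $\theta=\vartheta_j$, for which $\sup|\nu|=c(1-2^{-j})$. Since
$$|e|\to\tau c(1-2^{-j})+\tau c\,2^{-j-1}\|\theta'-\vartheta_j\|^\alpha,$$
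the assumed guarantee would force $\hat\theta\to\vartheta_j$.

So we may end stage $j$, after at least one time unit, at an instant when $\|\hat\theta-\vartheta_j\|<1/4$. By causality, the infinite sequence of stages is an admissible instance on which $\hat\theta$ does not converge.

*4. No prior constants.* Take $F\equiv1$, $\nu\equiv-1$ and $\phi_0\equiv0$. The estimate converges and is locally Lipschitz. The closure $Z$ of its path is the path together with its limit, and it has measure zero because $d\ge2$. Choose $\theta\in\Theta\setminus Z$ and put
$$\tilde F(t,\vartheta)=\min\{1,\ \|\vartheta-\theta\|/\operatorname{dist}(\theta,Z)\}.$$
This Lipschitz template, with parameter $\theta$ and $\nu=0$, produces the same code $\phi_0\equiv0$. It equals 1 on $Z$, so a blind mechanism produces the same estimate. Then $|e|\to\tau\neq0$, although the disturbance is zero. ∎
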